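# Classification-Powered Conformal Inference from Pooled Outcomes: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated outcomes, such as pollutant or biomarker concentrations, are often measured in pools, so that only totals are recorded. We ask whether classification-powered conformal inference (CPCI), which reports either $\{0\}$ or an interval, can be calibrated for individuals from such totals. For i.i.d. outcomes in $[0,1]$, observed in $n$ pools of fixed size, we construct a randomized procedure with finite-sample marginal coverage under every distribution. Its efficiency is governed by the classifier. Suppose that some threshold has negative predictive value at least $\beta$ on a fixed fraction of the population, and that the residual density is bounded by a sufficiently large constant. For a coverage target exceeding both that fraction and one half, the minimax excess length over the best CPCI rule has order $n^{-1/2}$ if $\beta>1/2$, order $(\log n)^{-2}$ if $0<\beta<1/2$, and order $(\log n)^{-1}$ if $\beta=0$. Our procedure attains all three rates without knowing $\beta$. At $\beta=1/2$ the rate is polynomial, with an exponent that we do not determine. The key tool is a Lipschitz bound for convolution roots of non-negative laws with more than half of their mass at zero. It needs no smoothness or moment condition.

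## 1 Introduction

Conformal inference turns a fitted model into prediction sets with guaranteed marginal coverage (Vovk et al., 2005). For outcomes with many zeros, Li et al. (2026) proposed CPCI. A classifier first decides whether to report $\{0\}$, and the remaining subjects receive an interval around a regression estimate. The classification threshold and the interval width are calibrated on held-out individual outcomes.

In environmental and biomedical studies, individual outcomes are often unavailable. Specimens are combined before the assay to reduce cost, or totals are released to protect confidentiality. As a motivating example, consider a contaminant that is absent from many wells. Covariates are recorded for each well, but water from $k$ wells is tested together. A household needs a prediction set for its own well, and no well has been measured alone.

CPCI suggests a way forward. A subject pooled with $k-1$ subjects who are all predicted to be zero is measured almost alone. The false zeros still contaminate the total, and their distribution is itself seen only through pools. This raises a question: *how good must the classifier be for pooled totals to calibrate CPCI as well as individual outcomes do?*

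In this work, we show that the answer is a threshold on the negative predictive value (NPV), the probability that a predicted zero is a true zero. The threshold is one half, for every fixed pool size.

Our contributions are as follows.

1. For bounded non-negative i.i.d. outcomes, we give a randomized calibration procedure that uses only pooled totals and is valid in finite samples for any pretrained models.
2. We prove that an NPV above one half makes the coverage of every CPCI rule a Lipschitz function of the law of the pooled data. The excess length is then $O(n^{-1/2})$, a rate that individual measurements cannot improve.
3. We find the exact minimax rates below one half, for bounded residual densities and under the parameter restrictions of Theorem 4.4. The rate drops to $(\log n)^{-2}$, and to $(\log n)^{-1}$ when no zeros are guaranteed.

Section 2 reviews CPCI and related work. Section 3 describes the procedure, Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the Supporting Information.

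## 2 Preliminaries

### 2.1 Recap: Classification-Powered Conformal Inference

Let $\widehat p$ estimate the probability of a non-zero outcome, and let $\widehat f$ be a regression model. Both are trained on separate data and treated as fixed. A subject is described by
$$U=\widehat p(X),\qquad V=\widehat f(X),\qquad Y.$$
Let $\mathcal P$ be the set of all laws of $(U,V,Y)$ on $[0,1]^3$. For $t\in[-1,1]$ and $q\ge0$, the CPCI rule is
$$
C_{t,q}(X)=\begin{cases}\{0\},&U\le t,\\ [V-q,\,V+q],&U>t.\end{cases}
$$
Its miscoverage and average length are
$$M_P(t,q)=P\{Y\notin C_{t,q}(X)\},\qquad L_P(t,q)=2q\,P(U>t).$$
For target coverage $1-\alpha$, the oracle length is $L^*(P)=\inf\{L_P(t,q):M_P(t,q)\le\alpha\}$.

A *procedure* is a possibly randomized map from calibration data to a pair $(\widehat t,\widehat q)$. It is *valid at $P$* if $\mathbb E M_P(\widehat t,\widehat q)\le\alpha$, which is marginal coverage for an independent new subject. Its *excess length* is $\mathbb E L_P(\widehat t,\widehat q)-L^*(P)$.

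### 2.2 Related Work and Challenges

**Conformal Inference with Indirect Labels.** Einbinder et al. (2024) study when calibration on noisy labels remains conservative. Cohen et al. (2025) estimate the clean threshold by deconvolving a specified noise kernel, and Zheng et al. (2026) treat latent variables observed through a forward model. In a pool, the noise is a sum of other outcomes, so its law is unknown and nonparametric.

**Grouped Data and Decompounding.** Linton and Whang (2002), Meister (2007), and Duval and Kappus (2017) estimate a density from sums of $k$ copies. The rates in the last two papers assume upper and lower bounds on the characteristic function and are slower than parametric. Buchmann and Grübel (2003) obtain root-$n$ limits for Poisson sums in exponentially weighted norms. Our bound for convolution roots is unweighted, and its constant depends only on $k$ and the mass at zero. Its proof starts from the identity behind the recursion of De Pril (1985).

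**Errors with an Atom.** Atoms and other singularities in a *known* error law make deconvolution easier (Hesse, 1995; Marteau and Sart, 2023). The constant $1/2$ is also critical for norm-controlled inversion in the analytic Wiener algebra (Nikolski, 1999). Our squared logarithm is related to the fact that a polynomial with bounded coefficients and constant term one needs degree of order $m^2$ to vanish to order $m$ at $1$ (Borwein et al., 1999). Polyanskiy et al. (2017) use related complex-analytic estimates to find a transition at one half in population recovery.

**Challenge of Pooled Outcomes.** No conformity score is observed, so there are no scores to rank. Inverting a convolution is not enough either, since the unknown noise must be recovered from its own $k$th convolution power. Finally, coverage must hold even when the classifier is too weak for this recovery to be stable.

## 3 Calibration from Pooled Outcomes

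### 3.1 General Framework

We have $n$ pools, each of $k\ge2$ subjects, and all subjects are i.i.d. from $P$. We observe every $(U_{ij},V_{ij})$, but only the totals $S_i=\sum_{j=1}^kY_{ij}$. Summarize pool $i$ by
$$Z_i=\Bigl(U_{i1},\ \max_{j\ge2}U_{ij},\ S_i,\ S_i-V_{i1}\Bigr)\in\mathbb R^4 .$$
Write $Q_Z$ for the law of $Z_i$ when subjects follow $Q$, and $\widehat P_Z$ for the empirical law. With suprema over boxes $R$, that is, products of intervals, define
$$d(P,Q)=\sup_R|P_Z(R)-Q_Z(R)|,\qquad \widehat d(Q)=\sup_R|\widehat P_Z(R)-Q_Z(R)|.$$
Boxes form a VC class. Hence there is an absolute constant $c_0$ such that, for all $n$ and $P$,
$$\mathbb E\,\widehat d(P)^2\le c_0/n \tag{1}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

We assess each rule by its worst miscoverage, discounted for lack of fit:
$$\overline M(t,q)=\sup_{Q\in\mathcal P}\bigl\{M_Q(t,q)-\sqrt n\,\widehat d(Q)^2\bigr\}. \tag{2}$$
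This supremum is universally measurable. The quadratic penalty removes the need to know how stable the inverse problem is. It also avoids the logarithmic factor that a high-probability confidence set would introduce.

### 3.2 Choice of Threshold and Width for Minimal Interval Length

Put $\alpha_n=\alpha-c_0/\sqrt n$. The fallback rule $C_{-1,1}$ always covers and has length $2$. If $\alpha_n\le0$, we report it. Otherwise define
$$w(t,q)=1-\frac{\alpha_n}{\max\{\overline M(t,q),\alpha_n\}},\qquad \widehat L(t,q)=\frac{2q}{n}\sum_{i=1}^n\mathbb I\{U_{i1}>t\}.$$
Let $(\widetilde t,\widetilde q)$ minimize $\widehat L+2w$ over $t\in\{-1,U_{11},\dots,U_{n1}\}$ and $q\in\{0,1/n,\dots,1\}$. We report $C_{\widetilde t,\widetilde q}$ with probability $1-w(\widetilde t,\widetilde q)$, and the fallback rule otherwise. We call this procedure *pooled CPCI*. Its output is always $\{0\}$ or an interval.

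## 4 Theoretical Guarantees

Coverage does not depend on the quality of either model.

**Theorem 4.1.** *For all $n\ge1$, $k\ge2$ and $\alpha\in(0,1)$, pooled CPCI is valid at every $P\in\mathcal P$.*

Efficiency depends on the classifier through its *margin*
$$\Delta(P)=\sup_t\bigl\{P(U\le t,\,Y=0)-P(U\le t,\,Y>0)\bigr\}.$$
This is the best gain in accuracy over never predicting zero. It is positive exactly when some threshold has NPV above one half. For a finite signed measure, let $\|\mu\|=\sup_I|\mu(I)|$, the supremum being over intervals. This norm is within a factor of two of the Kolmogorov norm.

**Theorem 4.2.** *Let $P$ and $Q$ be any laws of $(U,V,Y)$ with $Y\ge0$, where $V$ and $Y$ may be unbounded. If $\Delta(P)>0$, then*
$$\sup_{t,q}|M_P(t,q)-M_Q(t,q)|\le10\,\Delta(P)^{-k-1}\,d(P,Q).$$
*Moreover, for probability measures $G,G'$ on $[0,\infty)$ with $G\{0\}=\beta>1/2$,*
$$\|G'-G\|\le3(2\beta-1)^{-k-1}\,\|G'^{*k}-G^{*k}\|.$$

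Only one of the two laws needs a positive margin. The marginal proportion of zeros may be far below one half, provided that the classifier finds a group in which zeros are the majority.

To cover weaker classifiers, fix $\rho\in(0,1)$ and $B<\infty$. Let $\mathcal P_\beta$ consist of the $P\in\mathcal P$ under which $Y-V$ has a density bounded by $B$ and, for some $t_0$,
$$P(U\le t_0)\ge\rho,\qquad P(Y=0\mid U\le t_0)\ge\beta .$$

**Theorem 4.3.** *(a) If $P\in\mathcal P$ and $\Delta(P)>0$, the excess length of pooled CPCI is at most $C\alpha^{-1}\Delta(P)^{-2k-2}n^{-1/2}$, where $C$ is absolute.*

*(b) For $n\ge2$, uniformly over $\mathcal P_\beta$, its excess length is*

- *$O(n^{-1/(4k+12)})$ if $\beta=1/2$;*
- *$O((\log n)^{-2})$ if $0<\beta<1/2$;*
- *$O((\log n)^{-1})$ if $\beta=0$.*

Part (a) needs no density assumption. The procedure uses none of $\Delta$, $\beta$, $\rho$, $B$ or $t_0$.

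Next, we show that the drop at one half is unavoidable. Let $\mathcal R_n(\beta)$ be the infimum, over procedures valid on $\mathcal P_\beta$, of the worst-case excess length on $\mathcal P_\beta$.

**Theorem 4.4.** *Fix $k\ge2$, $0<\alpha<1/2$ and $0<\rho<1-\alpha$, and let $B$ exceed a constant depending only on $\alpha$ and $\rho$. As $n\to\infty$,*
$$
\mathcal R_n(\beta)\asymp\begin{cases}n^{-1/2},&1/2<\beta\le1,\\ (\log n)^{-2},&0<\beta<1/2,\\ (\log n)^{-1},&\beta=0.\end{cases}
$$
*The lower bound of order $n^{-1/2}$ holds for every $\beta$, even if all $nk$ outcomes are observed individually.*

Thus pooling costs at most a constant factor in minimax excess length when the NPV exceeds one half. For $0<\beta<1/2$, excess length $\varepsilon$ requires $\exp\{\Theta(\varepsilon^{-1/2})\}$ pools, compared with $\Theta(\varepsilon^{-2})$ above the threshold.

The mechanism is cancellation. When false zeros are in the majority, they can cancel the true zeros in the characteristic function over a band of frequencies. An oscillation of the residual density in that band then survives only in its $k$th convolution power. Shifting its phase by $2\pi/k$ changes the required width but leaves the pooled data almost unchanged.

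## 5 Discussion

With individual outcomes, a good classifier shortens the oracle interval. With pooled outcomes, it also determines whether the oracle can be approached at a polynomial rate.

Three limitations remain.

- At $\beta=1/2$, we only show that $\mathcal R_n$ lies between orders $n^{-1/2}$ and $n^{-1/(4k+12)}$.
- The lower bounds concern the choice of $(t,q)$, and they are worst-case statements. The hard distributions have false zeros of small magnitude, and further assumptions could exclude them.
- The supremum in (2) is not a convex program, and we claim no running time or numerical performance.

A practical version could avoid the supremum. By Theorem 4.2, any fitted law $Q$ with a positive margin gives the certificate
$$M_P\le M_Q+10\Delta(Q)^{-k-1}\{\widehat d(Q)+\widehat d(P)\},$$
in which the last term is controlled by (1). Fitting $Q$ efficiently, and using the classifier to design the pools, are natural next steps.

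## Supporting Information

Products of measures denote convolution, $\delta$ is the unit mass at zero, and $\|\cdot\|_1$ is the total variation norm. We use two elementary facts. First, $\|\mu\nu\|\le\|\mu\|\,\|\nu\|_1$. Second, by the layer-cake formula,
$$\Bigl|\int\phi\,d\mu\Bigr|\le\|\mu\|\quad\text{if }0\le\phi\le1\text{ and all superlevel sets of }\phi\text{ are intervals.}\tag{3}$$
Unless called absolute, the positive constants $c,C$ may depend on $k,\alpha,\rho,\beta,B$.

Define the sub-probability measures
$$G_t=P(U\le t,\ Y\in\cdot),\qquad H_t=P(U>t,\ Y-V\in\cdot),$$
and use primes for their counterparts under $Q$. Then
$$M_P(t,q)=1-G_t\{0\}-H_t[-q,q].\tag{4}$$
Fix a threshold $t_0$ and put $G=G_{t_0}$. For an interval $I$, dropping the pool index,
$$G_tG^{k-1}(I)=P\bigl(U_1\le t,\ \max_{j\ge2}U_j\le t_0,\ S\in I\bigr),$$
$$H_tG^{k-1}(I)=P\bigl(U_1>t,\ \max_{j\ge2}U_j\le t_0,\ S-V_1\in I\bigr).$$
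These are probabilities of boxes. Hence, with $W=G'^k-G^k$ and $K\in\{G_t,H_t\}$,
$$\|W\|\le d(P,Q),\qquad\|K'G'^{k-1}-KG^{k-1}\|\le d(P,Q).\tag{5}$$

### A. Proof of Theorem 4.2

Choose $t_0$ with $\Delta:=G\{0\}-G(0,\infty)>0$. A Neumann series gives a signed measure $A$ on $[0,\infty)$ with $AG=\delta$ and $\|A\|_1\le1/\Delta$. Put $N=G'A$. We first show that
$$\|N-\delta\|\le3\Delta^{-k-1}\|W\|.\tag{6}$$

Locally finite signed measures on $[0,\infty)$ form a ring under convolution. On this ring, $\partial\mu(dy)=y\,\mu(dy)$ satisfies the product rule. Applying that rule to $W$ and to $G'=NG$ gives
$$G'\,\partial W-kW\,\partial G'=kG^{k-1}(G\,\partial G'-G'\,\partial G)=kG^{k+1}\,\partial N .$$
Multiply by $A^{k+1}/k$ and integrate $1/y$ over a compact interval $I\subset(0,\infty)$. This yields
$$N(I)=\iiint\frac{w/k-v}{u+v+w}\,\mathbb I\{u+v+w\in I\}\,W(dw)\,G'(dv)\,A^{k+1}(du).$$
For fixed $u,v\ge0$, both $w/(u+v+w)$ and $v/(u+v+w)$ are monotone in $w\ge0$ and lie in $[0,1]$. By (3), the inner integral is at most $(1+1/k)\|W\|$ in absolute value. Therefore $|N(I)|\le\frac32\Delta^{-k-1}\|W\|$, and this extends by continuity to all intervals in $(0,\infty)$.

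At zero, $x=N\{0\}=G'\{0\}/G\{0\}$ is non-negative. Hence
$$|x-1|\le|x^k-1|=|W\{0\}|/G\{0\}^k\le\Delta^{-k}\|W\|.$$
This proves (6). The second claim of the theorem follows from $G'-G=G(N-\delta)$.

For $K\in\{G_t,H_t\}$, write
$$K'-K=-K'WA^k+(K'G'^{k-1}-KG^{k-1})G'A^k+K(N-\delta).$$
By (5) and (6), $\|K'-K\|\le5\Delta^{-k-1}d(P,Q)$. Apply (4) and let $\Delta$ approach $\Delta(P)$. ∎

### B. Stability for Weaker Classifiers

**Proposition B.1.** *Let $P\in\mathcal P_\beta$, $Q\in\mathcal P$ and $d(P,Q)\le\varepsilon\le1/2$. Then $\sup_{t,q}|M_P-M_Q|\le C\omega_\beta(\varepsilon)$, where*
$$\omega_\beta(\varepsilon)=\begin{cases}\varepsilon^{1/(k+3)},&\beta=1/2,\\ \log^{-2}(1/\varepsilon),&0<\beta<1/2,\\ \log^{-1}(1/\varepsilon),&\beta=0.\end{cases}$$

*Proof.* We may assume that $\varepsilon$ is small. Take $t_0$ from the definition of $\mathcal P_\beta$. The number $G_t\{0\}^k=P(\max_jU_j\le t,\ S=0)$ is a box probability, so $|G_t\{0\}-G_t'\{0\}|\le\varepsilon^{1/k}$. By (4), it remains to bound $\|D\|$, where $D=H'-H$ and $H=H_t$.

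Write $\mathcal L\mu(z)=\int e^{-zy}\mu(dy)$. Integration by parts gives
$$|\mathcal L\mu(z)|\le C(1+|z|)\|\mu\|\quad\text{for }0\le\Re z\le1\text{ and }\mu\text{ supported in }[-1,2k].\tag{7}$$

We use the following smoothing bound. Let $\mu,\mu'$ be sub-probabilities on $[-1,1]$, let $\mu$ have density at most $B$, and let $T\ge2$. Then
$$\sup_{|\xi|\le T}|\mathcal L(\mu'-\mu)(i\xi)|\le T^{-2}\quad\Longrightarrow\quad\|\mu'-\mu\|\le C/T.\tag{8}$$
To see this, complete both measures to probabilities by adding multiples of the uniform law on $[0,1]$. These multiples differ by at most $T^{-2}$. The characteristic functions then differ by at most $\chi(\xi)=\min(2|\xi|,2T^{-2})$ on $[-T,T]$. Esseen's inequality (Feller, 1971, Section XVI.3) bounds the Kolmogorov distance by
$$\frac1\pi\int_{-T}^T\frac{\chi(\xi)}{|\xi|}\,d\xi+\frac{24(B+1)}{\pi T}\le \frac CT.$$

For $z=s+i\xi$ with $s>0$, let $\Pi_z[\phi]$ be the integral of $\phi(ix)$ against the Poisson kernel $s/[\pi\{s^2+(x-\xi)^2\}]$. If $f$ is bounded and analytic in the right half-plane and continuous up to the boundary, then
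$$\log|f(z)|\le\Pi_z[\log|f|]$$
(Garnett, 1981, Chapter II). The same holds in any other half-plane.

*Case $\beta<1/2$.* Put $J_0=k^{-1}\sum_{j=0}^{k-1}G^jG'^{k-1-j}$ and $J=G^{k-1}J_0$. Since $(G'-G)J_0=W/k$,
$$DJ=(H'G'^{k-1}-HG^{k-1})J_0-\frac1kH'W\sum_{j=0}^{k-2}G^jG'^{k-2-j}.$$
So $\|DJ\|\le2\varepsilon$ by (5). The functions $f(z)=\frac12e^{-z}\mathcal LD(z)$ and $g=\mathcal LJ$ are bounded by one on $\Re z\ge0$. By (7), $|fg|(ix)\le C\varepsilon(1+|x|)$.

Let $1\le s\le T$ and $z=s+i\xi$ with $|\xi|\le2T$. The ratio of the Poisson kernels at $z$ and at $T$ is
$$\frac sT\cdot\frac{T^2+x^2}{s^2+(x-\xi)^2}\le\frac{9T}s .$$
As $-\log|g|\ge0$, it follows that
$$\Pi_z[-\log|g|]\le\frac{9T}s\,\Pi_T[-\log|g|]\le-\frac{9T}s\log g(T).$$
Also $\Pi_z[\log|fg|]\le\log(CT\varepsilon)$, because a Cauchy variable has a finite logarithmic moment. Adding these two bounds gives
$$|f(s+i\xi)|\le\varepsilon_1:=CT\varepsilon\,g(T)^{-9T/s}\qquad(|\xi|\le2T).$$

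Since $D$ is supported in $[-1,1]$, the function $e^{2(z-s)}f(z)$ is bounded by one on $\Re z\le s$. Seen from $i\xi$ with $|\xi|\le T$, the segment $s+i[-2T,2T]$ has Poisson mass at least $\frac2\pi\arctan(T/s)\ge\frac12$. Therefore
$$|\mathcal LD(i\xi)|\le2e^{2s}\sqrt{\varepsilon_1}\qquad(|\xi|\le T).$$

Now $J\ge G^{2k-2}/k$, so $g(T)\ge k^{-1}\{\rho\max(\beta,e^{-T})\}^{2k-2}$.

- If $\beta>0$, take $s=\sqrt T$. The bound is $\sqrt\varepsilon\,e^{C\sqrt T}$, and we choose $T=c\log^2(1/\varepsilon)$.
- If $\beta=0$, take $s=T$. The bound is $\sqrt\varepsilon\,e^{CT}$, and we choose $T=c\log(1/\varepsilon)$.

For small $c$, either bound is at most $\varepsilon^{1/4}\le T^{-2}$. Then (8) gives $\|D\|\le C/T$.

*Case $\beta=1/2$.* Now let $g=\mathcal LG$ and $g_1=\mathcal LG'$. The bounded harmonic function $\Re g$ is non-negative on $\Re z\ge0$, and $g(T)\ge\rho/2$. For $|\xi|\le T$ and $T\ge1$, the Poisson kernel at $1+i\xi$ is at least $1/(3T)$ times that at $T$. So $|g|\ge\rho/(6T)$ on the segment $1+i[-T,T]$.

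On this segment, (5) and (7) give $|(g_1/g)^k-1|\le C\varepsilon T^{k+1}$. Take $T=c\,\varepsilon^{-1/(k+3)}$, so that this bound is below $1/2$. The ratio $g_1/g$ is continuous and is non-negative at $z=1$. It is therefore the principal root along the whole segment, and $|g_1/g-1|\le C\varepsilon T^{k+1}$. The identity
$$\mathcal LD=\frac{\mathcal L(H'G'^{k-1}-HG^{k-1})}{g^{k-1}}-\mathcal LH'\,\bigl\{(g_1/g)^{k-1}-1\bigr\}$$
now gives $|\mathcal LD|\le C\varepsilon T^{k+1}\le T^{-2}$ there, for small $c$. Apply (8) to $e^{-1-y}H(dy)$ and $e^{-1-y}H'(dy)$, and remove the weight using (3). This gives $\|D\|\le C/T$. ∎

### C. Proofs of Theorems 4.1 and 4.3

Write $\varepsilon_n=\widehat d(P)$ and $\widetilde w=w(\widetilde t,\widetilde q)$.

*Coverage.* The case $\alpha_n\le0$ is immediate. Otherwise, taking $Q=P$ in (2) gives $M_P\le\overline M+\sqrt n\,\varepsilon_n^2$ for all rules simultaneously. By construction, $(1-w)\overline M\le\alpha_n$. So the miscoverage given the data is
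$$(1-\widetilde w)M_P(\widetilde t,\widetilde q)\le\alpha_n+\sqrt n\,\varepsilon_n^2.$$
By (1), its expectation is at most $\alpha$. ∎

*Length.* Lengths never exceed $2$, so after enlarging the constants we may assume $\alpha_n\ge\alpha/2$. Put $\eta_n=\sup_{t,q}(\overline M-M_P)_+\le1$. On the grid we have $|\widehat L-L_P|\le2\varepsilon_n$.

Take any $(t^*,q^*)$ with miscoverage at most $\alpha$, where we may assume $q^*\le1$. Round $t^*$ down and $q^*$ up to the grid, obtaining $(t,q)$. No $U_{i1}$ lies in $(t,t^*]$, so $P(t<U\le t^*)\le\varepsilon_n$. Consequently,
$$M_P(t,q)\le\alpha+\varepsilon_n,\qquad L_P(t,q)\le L_P(t^*,q^*)+2\varepsilon_n+2/n,$$
and $w(t,q)\le(\eta_n+\varepsilon_n+c_0/\sqrt n)/\alpha_n$. Given the data, the expected length is at most
$$L_P(\widetilde t,\widetilde q)+2\widetilde w\le\widehat L(t,q)+2w(t,q)+2\varepsilon_n .$$
Taking the infimum over $(t^*,q^*)$ and using (1), the excess length is at most $C\alpha^{-1}(n^{-1/2}+\mathbb E\eta_n)$, with $C$ absolute.

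For (a), put $\Lambda=10\Delta(P)^{-k-1}$. Theorem 4.2 and $d(P,Q)\le\widehat d(Q)+\varepsilon_n$ give
$$\eta_n\le\sup_{x\ge0}\{\Lambda(x+\varepsilon_n)-\sqrt n\,x^2\}=\Lambda\varepsilon_n+\frac{\Lambda^2}{4\sqrt n}.$$
Taking expectations proves (a).

For (b), laws with $\widehat d(Q)>n^{-1/4}$ give negative values in (2), so they do not contribute to $\eta_n$. By (1), $\mathbb P(\varepsilon_n>n^{-1/4})\le c_0n^{-1/2}$. For large $n$, Proposition B.1 therefore gives $\mathbb E\eta_n\le C\omega_\beta(2n^{-1/4})+c_0n^{-1/2}$. ∎

### D. Proof of Theorem 4.4

The upper bounds follow from Theorems 4.1 and 4.3, since $\Delta(P)\ge\rho(2\beta-1)$ on $\mathcal P_\beta$. We turn to the lower bounds.

#### D.1 False zeros that cancel a frequency band

Write $\mathcal F\mu(\xi)=\mathcal L\mu(i\xi)$. Fix $a>0$, and for an integer $m\ge1$ put $\Omega=em/a$. Let $\kappa$ be the law of the mean of $m$ independent uniform variables on $[-a,a]$. Its density is at most $m/(2a)$, and
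$$|\mathcal F\kappa(\xi)|=\Bigl|\frac{\sin(a\xi/m)}{a\xi/m}\Bigr|^m\le e^{-m}(\Omega/|\xi|)^m.\tag{9}$$

**Lemma D.1.** *Let $0\le\beta<1/2$. There are a probability measure $G$ on $[0,a]$ with $G\{0\}\ge\beta$ and a number $T\ge2\Omega$ such that*
$$|\mathcal FG(\xi)|\le Ce^{-m}\quad\text{whenever }|\xi-T|\le\Omega.$$
*Here $T\le Cm^2$ if $\beta>0$, $T\le Cm$ if $\beta=0$, and $C$ depends only on $a$ and $\beta$.*

*Proof.* For $\beta=0$, map $\kappa$ affinely onto $[0,a]$ and take $T=3\Omega$.

For $\beta>0$, put $\sigma=(1-2\beta)/3$, $\tau=\sigma^2/(30m)$ and $r=1-\tau$. Define
$$\varphi(z)=\frac{r-z}{1-rz},\qquad\Phi(z)=\frac{(1-z)^2}{1-(1-\sigma)z}\,\varphi(z)^m .$$
Let $\|\cdot\|_A$ denote the sum of the absolute Taylor coefficients, which is submultiplicative. With $\Psi=(1-z)^2(\varphi^m-1)$, we have
$$\Phi-(1-z)=-\sigma z\,\frac{1-z}{1-(1-\sigma)z}+\frac{\Psi}{1-(1-\sigma)z}.$$
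Thus $\|\Phi-(1-z)\|_A\le2\sigma+\|\Psi\|_A/\sigma$. On the unit circle,
$$|\varphi|=1,\qquad|\varphi-1|\le\frac{2\tau}{|1-rz|},\qquad|\varphi'|\le\frac{2\tau}{|1-rz|^2},\qquad|1-z|\le2|1-rz|.$$
These give $|\Psi|\le8m\tau$ and $|\Psi'|\le16m\tau$. By Cauchy–Schwarz and Parseval,
$$\|\Psi\|_A\le(8+16\pi/\sqrt6)m\tau\le\sigma^2.$$

We can therefore write $\Phi(-z)=1+z+p_+(z)-p_-(z)$, where $p_\pm$ have non-negative coefficients and $\|p_+\|_A+\|p_-\|_A\le3\sigma<1$. The series
$$\Gamma(z)=\frac{\Phi(-z)}{1-p_-(z)}=1+\frac{z+p_+(z)}{1-p_-(z)}=\sum_{j\ge0}\gamma_jz^j$$
has non-negative coefficients, with $\gamma_0\ge1$ and $\Gamma(1)\le2/(1-3\sigma)=1/\beta$. Since $|\varphi(re^{i\theta})|\le|\theta|/\tau$, we also have
$$|\Gamma(-re^{i\theta})|\le Ce^{-m}\qquad(|\theta|\le\tau/e).$$

Set $j_0=\lceil m/\tau\rceil$, $h=a/(e^2j_0)$ and $T=\pi/h$. Then $2\Omega\le T\le Cm^2$. Let $G$ put mass proportional to $\gamma_jr^j$ at $jh$, for $0\le j\le j_0$. The normalizing constant lies in $[1,1/\beta]$, so $G\{0\}\ge\beta$. The omitted terms sum to at most $r^{j_0}/\beta\le e^{-m}/\beta$. Finally, $|\xi-T|\le\Omega$ implies $e^{-i\xi h}=-e^{i\theta}$ with $|\theta|\le\Omega h\le\tau/e$. This gives the bound on $\mathcal FG$. ∎

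#### D.2 The logarithmic lower bounds

*Construction.* Choose $\alpha'$ with $\alpha<\alpha'<\min(1/2,1-\rho)$. Put $q_*=(1-\alpha/\alpha')/3$ and $b=3\alpha'/2$. Choose $a>0$ with $5a\le q_*\le1/3-4a$. Take $G$ and $T$ from Lemma D.1 with $m=\lceil2\log n\rceil$, and let $n$ be large. Define
$$H_*=\kappa*\bigl\{\alpha'\,\mathrm{Unif}[-\tfrac13,\tfrac13]+(1-\rho-\alpha')\,\mathrm{Unif}[-a,a]\bigr\}.$$
Its density equals $b$ on $2a\le|y|\le1/3-a$. Moreover,
$$H_*(|y|>q)\ge\alpha'(1-3q)_+,\quad\text{with equality for }2a\le q\le1/3-a.\tag{10}$$

Let $\psi=\mathbb I_{[q_*-2a,\,q_*+2a]}*\kappa$. This function takes values in $[0,1]$, equals one on $[q_*-a,q_*+a]$, vanishes outside $[2a,1/3-a]$, and satisfies $|\psi'|\le T$. With $q_0=q_*-1/(4T)$ and $\zeta=e^{2\pi i/k}$, put
$$\nu(dy)=\frac b{4T}\frac d{dy}\bigl\{\psi(y)e^{iT(y-q_0)}\bigr\}dy,\qquad H^{(j)}=H_*+\zeta^j\nu+\zeta^{-j}\overline\nu\quad(0\le j<k).$$
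Each perturbation has total mass zero and density at most $b$ in absolute value. So each $H^{(j)}$ is a non-negative measure of mass $1-\rho$ on $[-1/2,1/2]$. The average of the $H^{(j)}$ is $H_*$.

Define $P_j$ as follows.

- With probability $\rho$, let $U=0$, and draw $Y\sim G$ and $V\sim\mathrm{Unif}[0,a]$ independently.
- Otherwise, let $U=1$ and $V=1/2$, and draw $Y-V$ from $H^{(j)}/(1-\rho)$.

The residual density is at most $2/a+3$, so $P_j\in\mathcal P_\beta$ for large $B$. All $P_j$ have the same law of $(U,V)$, and hence the same length function $L$.

*The pooled data cannot separate these laws.* We have $|\mathcal F\nu(\xi)|=b|\xi|\,|\mathcal F\psi(\xi-T)|/(4T)$. Outside the band $|\xi-T|\le\Omega$, (9) therefore gives
$$|\mathcal F\nu(\xi)|\le\Omega^{-1}e^{-m}(\Omega/|\xi-T|)^m.$$
Inside the band, the transforms of $G$, $H_*$ and $\overline\nu$ are all at most $Ce^{-m}$ in modulus. Also $\mathcal F\nu$ has bounded $L^2$ norm, since $\nu$ has a bounded density on a bounded set. Plancherel's theorem and bounded supports now give
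$$\|\nu G\|_1+\|\nu H_*\|_1+\|\nu\overline\nu\|_1\le Ce^{-m}.\tag{11}$$

Condition on the covariates of a pool in which $l$ members have $U=1$. Then $S-l/2$ has law $(1-\rho)^{-l}(H^{(j)})^lG^{k-l}$. Expand this product. The term $H_*^lG^{k-l}$ does not depend on $j$. Neither do the terms $\nu^k$ and $\overline\nu^k$, which occur when $l=k$, because $\zeta^k=1$. Every other term contains one of the factors in (11) or its conjugate. Hence the laws of the entire data set under $P_j$ and $P_0$ are within total variation distance $Cne^{-m}\le C/n$.

*Every valid procedure pays for the average law.* Let $M_*=k^{-1}\sum_jM_{P_j}$. Validity at each $P_j$ implies $\mathbb E_0M_*(\widehat t,\widehat q)\le\alpha+C/n$. We claim that
$$M_*(t,q)\ge\alpha'\{1-\tfrac32L(t,q)\}\quad\text{for all }t,q.\tag{12}$$
There are three cases.

- If $t<0$, then $L=2q$ and (10) applies.
- If $0\le t<1$, then $L=2q(1-\rho)$. Since $1-2G(0,\infty)\le|\mathcal FG(T)|\le Ce^{-m}$, we have $G(0,\infty)\ge\alpha'$ for large $n$. Thus $M_*\ge\rho\alpha'+(1-\rho)\alpha'(1-3q)$, which is (12).
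- If $t=1$, then $M_*\ge1-\rho\ge\alpha'$.

Taking expectations in (12) gives $\mathbb E_0L(\widehat t,\widehat q)\ge2q_*-C/n$.

*The oracle is shorter.* The rule $C_{-1,q_0}$ covers every subject with $U=0$. By (10) and the definition of $\nu$,
$$M_{P_0}(-1,q_0)=\alpha+\frac{2b}{4T}-\frac b{2T}=\alpha .$$
So $L^*(P_0)\le2q_*-1/(2T)$, and the excess length at $P_0$ is at least $1/(2T)-C/n$. The bounds on $T$ in Lemma D.1 give both logarithmic lower bounds.

#### D.3 The root-$n$ lower bound

Put $\theta_0=\alpha/(1-\rho)$, and now take $a=(1-\theta_0)/8$. For $\theta_0\le\theta\le(1+\theta_0)/2$, define $P_\theta$ as follows.

- With probability $\rho$, let $U=Y=0$ and $V\sim\mathrm{Unif}[0,1]$.
- Otherwise, let $U=1$ and $V=1/2$. The residual is symmetric, and $|Y-V|$ is uniform on $[a,1/2]$ with probability $\theta$ and uniform on $[0,a]$ with probability $1-\theta$.

For large $B$, these laws belong to every $\mathcal P_\beta$.

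Consider a valid procedure that sees all $nk$ subjects and has worst-case excess length $\mathcal R$. Set
$$\bar q=\min(\widehat q,\tfrac12)\,\mathbb I\{\widehat t<1\},\qquad s_+=\frac{(\bar q-a)_+}{1/2-a},\qquad s_-=\frac{(a-\bar q)_+}{a}.$$
Its length is at least $2(1-\rho)\bar q$, and its miscoverage is at least $(1-\rho)\{\theta(1-s_+)+(1-\theta)s_-\}$. Validity gives
$$\theta\,\mathbb E_\theta s_+\ge\theta-\theta_0+(1-\theta)\mathbb E_\theta s_- .$$
It follows that $\mathbb E_\theta s_+\ge\theta-\theta_0$ and
$$\mathbb E_\theta\bar q-a\ge\Bigl(\frac12-\frac a{1-\theta}\Bigr)\mathbb E_\theta s_+\ge\frac14\,\mathbb E_\theta s_+.$$
Choosing $t=0$ shows that $L^*(P_\theta)\le2(1-\rho)\{a+(\theta-\theta_0)/\theta_0\}$. Therefore
$$\theta-\theta_0\le\mathbb E_\theta s_+\le C(\mathcal R+\theta-\theta_0).\tag{13}$$
In particular, $\mathcal R\ge0$.

Define $\theta_j$ by $\operatorname{logit}\theta_j=\operatorname{logit}\theta_0+j/\sqrt n$ for $j=1,2$. The function $\log(1+e^x)$ has second derivative at most $1/4$. So the joint densities of the $nk$ subjects satisfy $p_{\theta_1}^2\le e^{k/4}p_{\theta_0}p_{\theta_2}$. By Cauchy–Schwarz and (13),
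$$c/n\le(\mathbb E_{\theta_1}s_+)^2\le e^{k/4}\,\mathbb E_{\theta_0}s_+\,\mathbb E_{\theta_2}s_+\le C\mathcal R(\mathcal R+n^{-1/2}).$$
Hence $\mathcal R\ge cn^{-1/2}$. ∎
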